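\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,times,a4wide}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cD}{{\cal D}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bE}{{\bf E}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\sx}{\Sigma_{\bX\bX}}
\newcommand{\se}{\Sigma_{\bE\bE}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newenvironment{Proof}{\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}

\title{Spectral analysis of confounding in finite dimension:\\
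optimal error bounds for any number of hidden causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear models in which $d$ predictors and a target share $k$ hidden common causes. For $k=1$, Janzing and Sch\"olkopf showed that the spectral measure induced by the regression vector approaches a two-parameter family as $d\to\infty$. We show that for every $k$ this measure is close to an explicit mixture of members of the same family, and we determine the worst-case expected error in Wasserstein distance, up to constant factors, as a function of $d$ and $k$. It is $\sqrt{\log d/d}$ for a scalar confounder and grows only to $\log d/\sqrt d$ when $k$ is unrestricted. The covariance of the predictors has to be well conditioned, but we need no limiting spectrum, no regularity of the spectrum, and no rotation invariance. As a consequence, for an open dense set of limiting spectra, the covariances yield a consistent estimate of the strength of confounding without any bound on the number of confounders.
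\end{abstract}

\section{Introduction and general model}

Regression coefficients describe the effect of interventions only if the predictors and the target have no hidden common causes. This premise can rarely be verified, so one would like to see from the observed covariances how badly it fails. We study this question for predictors $\bX=(X_1,\dots,X_d)$, a scalar target $Y$, and hidden variables $\bZ=(Z_1,\dots,Z_k)$, related by
\begin{align}
\bX&=B\bZ+\bE,\label{eq:x}\\
Y&=\langle\ba,\bX\rangle+\langle\bc,\bZ\rangle+F.\label{eq:y}
\end{align}
The variables $\bZ,\bE,F$ are independent, and $\bZ$ has identity covariance. The column $\bb_l$ of $B$ and the entry $c_l$ of $\bc$ describe how $Z_l$ acts on $\bX$ and on $Y$. Then $\sx=\se+BB^T$, and regression of $Y$ on $\bX$ returns
\begin{equation}\label{eq:ahat}
\hat\ba:=\sx^{-1}\Sigma_{\bX Y}=\ba+\bv,\qquad \bv:=\sx^{-1}B\bc .
\end{equation}

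Janzing and Sch\"olkopf \cite{JS17} proposed to detect the term $\bv$ from the way the squared length of $\hat\ba$ is distributed over the eigenvalues of $\sx$. Their main result \cite[Theorem~2]{JS17} concerns $k=1$ and generically oriented vectors $\ba,\bb_1$. It says that the difference between this distribution and a measure $\nu_{\beta,\eta}$ tends weakly to zero as $d\to\infty$. Here $\beta$ is the strength of confounding, $\eta=\|\bb_1\|^2$, and $\nu_{\beta,\eta}$ is computed from the observed spectrum. The theorem gives no error bound, and its hypotheses are verified for rotation-invariant vectors. We strengthen it as follows.

\vspace{0.2cm}\noindent
{\bf Any number of confounders:} For every $k$, including $k>d$, the distribution is close to a mixture of the measures $\nu_{\beta,\eta}$ over $\eta$. If all confounders act on $\bX$ with the same strength, the original two parameters suffice.

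\vspace{0.2cm}\noindent
{\bf Finite dimension, with the optimal error:} We bound the error by an explicit function $\rho(d,k)$, uniformly over all spectra in a fixed compact subinterval of $(0,\infty)$, and we prove a matching lower bound for every $k$. In the scalar setting of \cite{JS17} the order is $\sqrt{\log d/d}$, and the logarithm cannot be removed.

\vspace{0.2cm}\noindent
{\bf Less symmetry:} The vectors $\ba,\bb_l$ may, for example, have independent uniform or Laplace entries. An extension beyond rotation invariance was anticipated in \cite{JS17}.

\vspace{0.2cm}
Later work on the method took other directions. Liu and Chan \cite{LC} keep $k=1$ and study the limit of the first moment of the distribution. Ref.~\cite{JS18} notes that the methods of \cite{JS17} do not extend to several confounders, and introduces a different model with $\bE=0$, $k\ge d$, a fixed matrix $B$ and an isotropic random vector $\bc$. Rendsburg et al.\ \cite{RVGL} construct a consistent estimator in that model when the sample size is proportional to $d$. In the present paper $\se$, $\bc$ and $k$ are arbitrary and $B$ is random. As in \cite[Theorem~2]{JS17}, all statements refer to population covariances.

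Section~\ref{sec:generic} explains the idea and defines the generating model, and Section~\ref{sec:par} introduces the parameters of confounding. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Generic orientation with many confounders}\label{sec:generic}

\subsection{Idea and background}

From the point of view of one confounder $Z_l$, all the others are part of the noise of $\bX$. The family $\nu_{\beta,\eta}$ is built from the spectrum of $\sx$, which already contains their effect. Each $Z_l$ should therefore contribute the measure that it would contribute as the only confounder, and the cross terms between different confounders should cancel because their signs are random.

The difficulty lies in making this quantitative for arbitrary spectra. Adding $\bb_l\bb_l^T$ to a matrix can create an eigenvalue in a spectral gap, and a few nearby eigenvalues then have a large effect on the eigenvectors. An error $\alpha$ in the postulates of \cite{JS17} can become an error $\alpha^{1/3}$ in the conclusion (Theorem~\ref{thm:post}). Random vectors typically have $\alpha\approx d^{-1/2}$, so this route gives only $d^{-1/6}$. We instead treat the mean and the fluctuation of the measure separately. The error of the mean is $O(d^{-1/2})$. The fluctuation receives contributions from about $\log d$ length scales, and the rank of $B$ limits how large these can be simultaneously.

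\vspace{0.2cm}\noindent
{\bf Relation to random matrix theory:} Matrices of the form $\se+\sum_l\bb_l\bb_l^T$, and the method of removing one summand, go back to Marchenko and Pastur \cite{MP}; see also \cite{PS}. Limits of eigenvector overlaps and of induced spectral measures under low-rank perturbations are given in \cite{BN,Noiry}. For sample covariance matrices, Xi, Yang and Yin \cite{XYY}, improving on \cite{XQB}, obtain the rate $d^{-1/2+\epsilon}$ for induced spectral measures. They use the stronger Kolmogorov distance, but require regular edges and a density bounded below in the bulk. We assume no such regularity.

Three further ingredients are borrowed. Lemma~\ref{lem:smooth} is an $L^1$ relative of Bai's smoothing inequality \cite{Bai}. Poincar\'e inequalities were applied to spectral distribution functions in \cite{BG}. Randomly shifted dyadic grids are a standard device in harmonic analysis \cite{NTV}.

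\subsection{Induced spectral measures and their distance}

We use the notation of \cite{JS17} and write $\tau:=\frac1d\tr$.

\begin{Definition}[spectral measures]
Let $A$ be a symmetric matrix with eigenvalues $\lambda_i$, not necessarily distinct, and orthonormal eigenvectors $\phi_i$. Its tracial measure and the measure induced by $\bu\in\R^d$ are
\[
\mu_{A,\tau}:=\frac1d\sum_i\delta_{\lambda_i},\qquad
\mu_{A,\bu}:=\sum_i\langle\bu,\phi_i\rangle^2\delta_{\lambda_i}.
\]
\end{Definition}
The object of interest is the probability measure $\hat\mu:=\mu_{\sx,\hat\ba}/\|\hat\ba\|^2$. We compare probability measures by the Wasserstein distance $W_1$, the $L^1$ distance between their distribution functions. On a compact interval it metrizes weak convergence.

Throughout, $K\ge1$ is a fixed bound on the eigenvalues of $\sx$ and on their inverses. For a finite signed measure $\zeta$ on $[0,\infty)$ we put
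\[
\|\zeta\|_*:=\int_0^{3K}|\zeta([0,x])|\,dx .
\]
Thus $W_1(\nu,\nu')=\|\nu-\nu'\|_*$ for probability measures on $[0,3K]$.

\subsection{A generating model without rotation invariance}

\begin{Definition}[generating model]\label{def:model}
Let $d\ge16$ and $k\ge1$. Fix a positive semi-definite matrix $\se$, a vector $\bc\in\R^k$, and numbers $r\ge0$ and $\eta_1,\dots,\eta_k\in[0,K]$. Set
\[
\ba:=r\,\xi_0/\sqrt d,\qquad \bb_l:=\sqrt{\eta_l/d}\;\xi_l .
\]
Here $\xi_0,\dots,\xi_k$ are independent random vectors in $\R^d$ with identity covariance and finite moments, and $\xi_l$ has the same law as $-\xi_l$. We assume that, for a constant $\kappa$,
\begin{equation}\label{eq:poincare}
\Exp|\varphi-\Exp\varphi|\le\kappa\,\Exp\|\nabla\varphi\|,\qquad
\Var\varphi\le\kappa^2\,\Exp\|\nabla\varphi\|^2
\end{equation}
for all smooth functions $\varphi(\xi_0,\dots,\xi_k)$ such that $\varphi$ and $\nabla\varphi$ grow at most polynomially. The model is called \emph{spherical} if each $\xi_l$ is uniform on the sphere of radius $\sqrt d$.
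\end{Definition}
The generating model of \cite{JS17} is the spherical model with $k=1$.

Standard Gaussian vectors $\gamma_l$ satisfy \eqref{eq:poincare} with $\kappa=\sqrt{\pi/2}$, by the inequalities of Pisier \cite{Pisier} and Poincar\'e. Spherical models satisfy it with $\kappa=3$. Indeed, writing $\xi_l=\sqrt d\,\gamma_l/\|\gamma_l\|$ multiplies the $l$th block of the gradient by at most $\sqrt d/\|\gamma_l\|$. This factor is independent of $\xi_0,\dots,\xi_k$ and has second moment $d/(d-2)$.

Vectors with independent standardized uniform or Laplace entries also satisfy \eqref{eq:poincare} with an absolute constant. The first inequality passes to product measures with a dimension-free loss \cite{BH}, and it implies the second, with a larger constant, by Cheeger's inequality.

\section{Characterizing confounding by a number and a distribution}\label{sec:par}

We keep the structural strength of confounding of \cite{JS17},
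\[
\beta:=\frac{\|\bv\|^2}{\|\ba\|^2+\|\bv\|^2}.
\]
Their second parameter $\eta$ is the variance of $\bX$ that the confounder explains. With several confounders it becomes a distribution.

\begin{Definition}[confounding profile]
The confounding profile is the probability measure $q$ on $[0,K]$ proportional to
\[
\sum_{l=1}^k\frac{c_l^2\,\eta_l}{\bigl(1+\eta_l\,\tau(\sx^{-1})\bigr)^2}\;\delta_{\eta_l}.
\]
\end{Definition}
If this sum vanishes, then $\beta=0$ and the choice of $q$ will not matter.

\section{Description of the results}\label{sec:results}

\subsection{Typical spectral measures and their accuracy}

The approximating measure is built in three steps, of which the first two are those of \cite{JS17}.
\begin{enumerate}
\item {\bf Causal part:} take $\mu_{\sx,\tau}$.
\item {\bf Part of one confounder:} let $M_X$ be the diagonal matrix of eigenvalues of $\sx$, let $\bg:=(1,\dots,1)^T/\sqrt d$, and put
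\[
T_\eta:=M_X+\eta\,\bg\bg^T,\qquad
\nu^{\rm conf}_\eta:=\mu_{T_\eta,T_\eta^{-1}\bg}\big/\|T_\eta^{-1}\bg\|^2 .
\]
\item {\bf Mixing:} put
\[
\nu_{\beta,q}:=(1-\beta)\,\mu_{\sx,\tau}+\beta\int\nu^{\rm conf}_\eta\,dq(\eta).
\]
\end{enumerate}
For $q=\delta_\eta$ this is the measure $\nu_{\beta,\eta}$ of \cite{JS17}. To state the error, define
\begin{equation}\label{eq:rate}
\Lambda:=\log d,\qquad h:=\log\min(k\Lambda,d),\qquad
m:=\frac{h}{\log(e\Lambda/h)},\qquad
\rho(d,k):=\sqrt{\frac{m\Lambda}{d}}.
\end{equation}
Since $1\le\log\Lambda\le h\le\Lambda$, we have $\frac12\le m\le h\le\Lambda$. In particular, $\rho(d,k)\le\log d/\sqrt d$ for all $k$. For every fixed $A>0$,
\[
\rho(d,k)\asymp\sqrt{\frac{\log d}{d}}\quad\text{if }k\le(\log d)^A,
\qquad
\rho(d,k)\asymp\frac{\log d}{\sqrt d}\quad\text{if }k\ge d^{A}.
\]
Let $\cG$ be the event that $\hat\ba\ne0$ and the spectrum of $\sx$ lies in $[1/K,K]$. Whether it occurs can be read off from the covariances. The following two theorems are our main result.

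\begin{Theorem}[approximation for any number of confounders]\label{thm:upper}
There is a constant $C$, depending only on $K$ and $\kappa$, such that every model in Definition~\ref{def:model} satisfies
\[
\Exp\bigl[W_1(\hat\mu,\nu_{\beta,q})\,1_\cG\bigr]\le C\rho(d,k).
\]
In particular, the probability that $\cG$ occurs and $W_1(\hat\mu,\nu_{\beta,q})>\epsilon$ is at most $C\rho(d,k)/\epsilon$.
\end{Theorem}

\begin{Theorem}[optimality for every $k$]\label{thm:lower}
Let $K=4$. There are absolute constants $c_0>0$ and $d_0$ such that, for all $d\ge d_0$ and $k\ge1$, some spherical model satisfies
\[
\Exp\bigl[W_1(\hat\mu,\nu_{\beta,q})\,1_\cG\bigr]\ge c_0\,\rho(d,k).
\]
The same bound holds with any non-random probability measure in place of $\nu_{\beta,q}$.
\end{Theorem}

The theorem of \cite{JS17} assumes three genericity postulates rather than a generating model. It also has a quantitative form under these assumptions alone.

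\begin{Theorem}[error bound from the postulates]\label{thm:post}
Let $k=1$ and $d\ge16$. Consider any fixed parameters in \eqref{eq:x} and \eqref{eq:y} for which $\cG$ holds, and put $\eta:=\|\bb_1\|^2$. Suppose that, for some $\alpha\le1/8$,
\begin{align*}
\bigl\|\mu_{\sx,\ba}-\|\ba\|^2\mu_{\sx,\tau}\bigr\|_*&\le\alpha\|\ba\|^2,\\
\|\mu_{\se,\bb_1}-\eta\,\mu_{\se,\tau}\|_*&\le\alpha\eta,\\
\|\mu_{\sx,\hat\ba}-\mu_{\sx,\ba}-\mu_{\sx,\bv}\|_*&\le\alpha(\|\ba\|^2+\|\bv\|^2).
\end{align*}
Then $W_1(\hat\mu,\nu_{\beta,\delta_\eta})\le C(\alpha^{1/3}+d^{-1/2})$, where $C$ depends only on $K$. The exponent $1/3$ cannot be increased.
\end{Theorem}
Letting $\alpha\to0$ and $d\to\infty$ recovers \cite[Theorem~2]{JS17} for spectra in $[1/K,K]$.

\subsection{Estimating the strength of confounding}

Theorem~\ref{thm:upper} suggests choosing $(\hat\beta,\hat q)$ to minimize $W_1(\hat\mu,\nu_{\beta',q'})$ over $\beta'\in[0,1]$ and all probability measures $q'$ on $[0,K]$. This problem is convex in the measure $\beta'q'$, and it involves neither $k$ nor a smoothing kernel. The enlarged family still determines $\beta$ under a condition on the Cauchy transform
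\[
F_\nu(z):=\int\frac{d\nu(t)}{z-t},\qquad z\in\C^+:=\{\im z>0\}.
\]

\begin{Corollary}[consistency for unknown $k$]\label{cor:cons}
Consider generating models with fixed $K,\kappa$, with $d\to\infty$ and with arbitrary $k=k(d)$. Assume that ${\rm Pr}(\cG)\to1$ and that $\mu_{\sx,\tau}\to\mu^\infty$ weakly in probability. If $F_{\mu^\infty}$ is not injective on $\C^+$, then $\hat\beta-\beta\to0$ in probability.
\end{Corollary}
The condition holds for every measure with exactly $n\ge2$ support points, since its Cauchy transform maps $\C^+$ onto the lower half-plane with degree $n$. By Hurwitz's theorem, the condition is stable under small weak perturbations. For $K>1$ it therefore holds on an open dense set of probability measures on $[1/K,K]$. It fails for some familiar laws, such as a shifted semicircle law, and for these the corollary makes no claim.

\subsection{Remark on small eigenvalues}

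A positive lower bound on the spectrum is used in the proof of \cite[Theorem~2]{JS17}, although it is not part of the statement. Some such restriction is necessary. Take the spherical model with $k=r=c_1=\eta_1=1$ and $\se={\rm diag}(d^{-1/2},1,\dots,1)$. The first entry $\gamma$ of $\xi_1$ is asymptotically standard Gaussian, and
\[
\bv=\frac{\se^{-1}\bb_1}{1+\langle\bb_1,\se^{-1}\bb_1\rangle}=\tfrac12(\gamma\,{\bf e}_1+\bb_1)+o_P(1).
\]
The vectors ${\bf e}_1$ and $\bb_1$ are approximate eigenvectors of $\sx$ for the values $0$ and $2$. So the weights of $\hat\mu$ near $0$ and near $2$ have the random ratio $\gamma^2+o_P(1)$. The same computation for $T_1$ gives the ratio $1$.

\section{Proofs}\label{sec:proofs}

We write $A\lesssim A'$ if $A\le CA'$ with $C$ depending only on $K$ and $\kappa$. We abbreviate $H:=\sx$ and $\mu:=\mu_{H,\tau}$. The spectral projection of $H$ for a set $S$ is $\Pi_S$, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. We also put $J:=[-1,3K]$ and $z=x+iy$.

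\subsection{Tools}

We need two maps from \cite{JS17}. The first, $M$, multiplies a measure by $\lambda^{-2}$. The second, $R$, sends $\mu_{A,\bu}$ to $\mu_{A+\bu\bu^T,\bu}$. It preserves total mass and is determined by the Aronszajn--Krein formula, which follows from the Sherman--Morrison identity:
\begin{equation}\label{eq:AK}
\psi_\nu:=\frac1{1-F_\nu}=1+F_{R(\nu)}.
\end{equation}
Most of the work consists in comparing
\[
\sigma:=\mu_{H,B\bc}\qquad\text{and}\qquad
\sigma^\circ:=\sum_lc_l^2\,R(\eta_l\mu).
\]
Both $\Exp\sigma$ and $\sigma^\circ$ have mass $s:=\sum_lc_l^2\eta_l$.

On $\cG$, the measures $\sigma,\sigma^\circ$ are supported in $[1/K,2K]$, and $M(\sigma)=\mu_{H,\bv}$. Moreover, $R(\eta\mu)=\eta\,\mu_{T_\eta,\bg}$, and the Sherman--Morrison identity gives $\|T_\eta^{-1}\bg\|^2=\tau(H^{-2})/(1+\eta\,\tau(H^{-1}))^2$. Hence $M(\sigma^\circ)$ is a multiple of $\int\nu^{\rm conf}_\eta\,dq(\eta)$.

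For a signed measure $\zeta$ and non-zero positive measures $\nu,\nu'$, all supported in $[1/K,2K]$, we have
\begin{equation}\label{eq:norm}
|\zeta(\R)|\le\|\zeta\|_*,\qquad
\|\lambda^{\pm2}\zeta\|_*\lesssim\|\zeta\|_*,\qquad
W_1\Bigl(\frac{\nu}{\nu(\R)},\frac{\nu'}{\nu'(\R)}\Bigr)\lesssim\frac{\|\nu-\nu'\|_*}{\nu'(\R)}.
\end{equation}
The first bound comes from $x\in[2K,3K]$, the second from integration by parts, and the third from the first and the triangle inequality.

\begin{Lemma}[three sources of error]\label{lem:reduce}
On $\cG$ we have $W_1(\hat\mu,\nu_{\beta,q})\lesssim{\cal E}/(r^2+s)$, where
\[
{\cal E}:=\|\mu_{H,\ba}-r^2\mu\|_*+\|\sigma-\sigma^\circ\|_*+\|\mu_{H,\hat\ba}-\mu_{H,\ba}-\mu_{H,\bv}\|_* .
\]
\end{Lemma}
\begin{Proof}
The measure $\nu^\circ:=r^2\mu+M(\sigma^\circ)$ has mass $\gtrsim r^2+s$. Its normalization is $\nu_{\beta^\circ,q}$ with $\beta^\circ:=M(\sigma^\circ)(\R)/\nu^\circ(\R)$. By \eqref{eq:norm} we have $\|\mu_{H,\hat\ba}-\nu^\circ\|_*\lesssim{\cal E}$, and the claim follows with $\beta^\circ$ in place of $\beta$. Finally,
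\[
(\beta-\beta^\circ)\,\nu^\circ(\R)=(1-\beta)\bigl(\|\bv\|^2-M(\sigma^\circ)(\R)\bigr)-\beta\bigl(\|\ba\|^2-r^2\bigr)
\]
is $O({\cal E})$ by \eqref{eq:norm}, and $W_1(\nu_{\beta,q},\nu_{\beta^\circ,q})\le2K|\beta-\beta^\circ|$.
\end{Proof}

\begin{Lemma}[smoothing]\label{lem:smooth}
Let $\zeta$ be a finite signed measure on $[0,\infty)$, and let $I(y):=\int_J|F_\zeta(x+iy)|\,dx$. For $0<\epsilon\le1/2$,
\[
\|\zeta\|_*\lesssim\epsilon\,|\zeta|(\R)+I(1)+\int_\epsilon^1I(y)\,dy .
\]
\end{Lemma}
\begin{Proof}
Put $V(x,y):=\frac1\pi\int\arg(z-t)\,d\zeta(t)$ for $y>0$, and $V(x,0):=\zeta((x,\infty))$. Then $\|\nabla V\|=|F_\zeta|/\pi$ for $y>0$. The function
\[
u\mapsto1_{\{u<0\}}-\tfrac2\pi\arg(u+i)+\tfrac1\pi\arg(u+2i)
\]
is bounded and $O(|u|^{-3})$, so it is integrable. Substituting $u=(x-t)/\epsilon$ gives
\[
\int_\R|V(x,0)-2V(x,\epsilon)+V(x,2\epsilon)|\,dx\lesssim\epsilon\,|\zeta|(\R).
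\]
Integrating $\partial_yV$ from $\epsilon$ and from $2\epsilon$ to $1$, we obtain
\[
\int_J|V(x,0)-V(x,1)|\,dx\lesssim\epsilon\,|\zeta|(\R)+\int_\epsilon^1I(y)\,dy.
\]
The function $V(\cdot,1)$ varies by at most $I(1)$ on $J$. Now write $\zeta([0,x])=V(x',0)-V(x,0)$ and integrate its absolute value over $x'\in[-1,0)$ and $x\in[0,3K]$.
\end{Proof}

The next lemma takes the place of regularity assumptions on the spectrum. The function $\psi_\nu$ may be large, but only on a small set.

\begin{Lemma}[size of $\psi_\nu$]\label{lem:psi}
Let $\nu$ be a finitely supported positive measure of mass $\eta$, and let $0<y\le1$. Then
\[
|\psi_\nu(z)|\le1+\frac\eta y,\qquad
\int_\R|\psi_\nu(z)|^2\,|\im F_\nu(z)|\,dx=\pi\eta .
\]
If $\eta\le K$, then also $\int_J|\psi_\nu(z)|^2dx\lesssim1/y$.
\end{Lemma}
\begin{Proof}
The measure $R(\nu)$ has mass $\eta$. Therefore $|F_{R(\nu)}|\le\eta/y$ and $\int|\im F_{R(\nu)}|\,dx=\pi\eta$, and Cauchy--Schwarz gives $|F_{R(\nu)}|^2\le\eta\,|\im F_{R(\nu)}|/y$. The claims follow from \eqref{eq:AK}, whose imaginary part reads $|\psi_\nu|^2\im F_\nu=\im F_{R(\nu)}$.
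\end{Proof}

\begin{Lemma}[quadratic forms]\label{lem:quad}
For every fixed complex symmetric matrix $A$ and every $l$, we have $\Exp|\xi_l^TA\xi_l-\tr A|^4\lesssim\|A\|_\HS^4$.
\end{Lemma}
\begin{Proof}
We may take $A$ real. For a centered polynomial $\varphi$, \eqref{eq:poincare} and Cauchy--Schwarz give
\[
\Exp\varphi^4=\Var(\varphi^2)+(\Var\varphi)^2\le5\kappa^2(\Exp\varphi^4)^{1/2}(\Exp\|\nabla\varphi\|^4)^{1/2}.
\]
Hence $\Exp\varphi^4\lesssim\Exp\|\nabla\varphi\|^4$. Applying this to the entries of $A\xi_l$ and using Minkowski's inequality yields $\Exp\|A\xi_l\|^4\lesssim\|A\|_\HS^4$. Applying it to the centered quadratic form finishes the proof.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{Lemma}[the mean]\label{lem:mean}
$\Exp\|\Exp\sigma-\sigma^\circ\|_*\lesssim s/\sqrt d$.
\end{Lemma}
\begin{Proof}
Changing the sign of one $\bb_l$ preserves $H$ and the law of $B$. The cross terms in $\sigma$ thus have mean zero, and $\Exp\sigma=\sum_lc_l^2\,\Exp\mu_{H,\bb_l}$.

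Fix $l$ with $\eta:=\eta_l>0$, and let $x\in J$ and $0<y\le1$. Put $H':=H-\bb_l\bb_l^T$, $G:=(z-H)^{-1}$, $G':=(z-H')^{-1}$, $g:=\tau(G)$ and $g':=\tau(G')$. We compare
\[
\psi_1:=\frac1{1-\bb_l^TG'\bb_l}=1+F_{\mu_{H,\bb_l}},\qquad
\psi_2:=\frac1{1-\eta g'},\qquad
\psi_3:=\frac1{1-\eta g}=1+F_{R(\eta\mu)} .
\]
Each of these is of the form $\psi_\nu$.

{\it From $\psi_1$ to $\psi_2$.} Let $\Exp'$ be the expectation over $\bb_l$ alone, and let $\Delta:=\bb_l^TG'\bb_l-\eta g'$. Then $\Exp'\Delta=0$. Since $\|G'\|_\HS^2=d\,|\im g'|/y$, Lemma~\ref{lem:quad} gives $(\Exp'|\Delta|^4)^{1/2}\lesssim\eta^2|\im g'|/(dy)$. Also $|\psi_1|\le(1+\|\bb_l\|^2)/y$, so $(\Exp'|\psi_1|^2)^{1/2}\lesssim1/y$. From
\[
\psi_1-\psi_2=\Delta\psi_1\psi_2=\Delta\psi_2^2+\Delta^2\psi_2^2\psi_1
\]
and Lemma~\ref{lem:psi} we get
\begin{equation}\label{eq:m1}
\int_J|\Exp'\psi_1-\psi_2|\,dx\lesssim\frac{\eta}{dy^2}\int_J|\psi_2|^2\,|\im\eta g'|\,dx\lesssim\frac\eta{dy^2}.
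\end{equation}

{\it From $\psi_2$ to $\psi_3$.} By interlacing, the distribution functions of $\mu$ and $\mu_{H',\tau}$ differ by at most $1/d$. Integration by parts gives
\begin{equation}\label{eq:interlace}
|g-g'|\le\pi/(dy).
\end{equation}
As $\psi_3-\psi_2=\eta(g-g')\psi_2\psi_3$, Cauchy--Schwarz and Lemma~\ref{lem:psi} yield
\begin{equation}\label{eq:m2}
\int_J|\psi_2-\psi_3|\,dx\lesssim\frac\eta{dy^2}.
\end{equation}

{\it Concentration of $\psi_3$.} The gradient of $g$ with respect to $\xi_j$ is $2\eta_j^{1/2}d^{-3/2}G^2\bb_j$. We have $BB^T\le H$, and $\lambda/|z-\lambda|^2\lesssim y^{-2}$ for all $\lambda\ge0$. Hence
\[
\|\nabla g\|^2\lesssim\frac{\|G^2B\|_\HS^2}{d^3}\le\frac1{d^3}\sum_i\frac{\lambda_i}{|z-\lambda_i|^4}\lesssim\frac{|\im g|}{d^2y^3}.
\]
Apply \eqref{eq:poincare} to the real and imaginary parts of $\psi_3$, whose gradient is $\eta\psi_3^2\nabla g$. Lemma~\ref{lem:psi} gives $\int|\psi_3|^2|\im g|\,dx=\pi$, and so
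\begin{equation}\label{eq:m3}
\Exp\int_J|\psi_3-\Exp\psi_3|\,dx\lesssim\frac{\eta}{dy^{3/2}}\,
\Exp\Bigl(\int_J|\psi_3|^2dx\int_J|\psi_3|^2|\im g|\,dx\Bigr)^{1/2}\lesssim\frac\eta{dy^2}.
\end{equation}

Combine \eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:m3}, multiply by $c_l^2$, and sum over $l$. For $\zeta=\Exp\sigma-\sigma^\circ$ this gives $\Exp I(y)\lesssim s/(dy^2)$. Now use Lemma~\ref{lem:smooth} with $\epsilon=d^{-1/2}$.
\end{Proof}

To study the fluctuation, we smooth the distribution function of $\sigma$ at the scale $\epsilon:=2^{-L}$, where $L:=\lceil\log_2\sqrt d\,\rceil\asymp\Lambda$. Fix a smooth non-increasing function $f$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and put $f_x(t):=f((t-x)/\epsilon)$. Let $f_x[t,t']$ be the divided difference of $f_x$, which is the derivative for $t=t'$. It vanishes unless the segment between $t$ and $t'$ meets $[x,x+\epsilon]$, and
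\begin{equation}\label{eq:dd}
|f_x[t,t']|\lesssim1/\max(\epsilon,|t-t'|).
\end{equation}
For a unit vector $\bu$, the gradient of $H\mapsto\langle\bu,f_x(H)\bu\rangle$ is
\[
A_x:=\sum_{i,i'}f_x[\lambda_i,\lambda_{i'}]\,\langle\bu,\phi_i\rangle\langle\bu,\phi_{i'}\rangle\,\phi_i\phi_{i'}^T,
\]
by the Daleckii--Krein formula \cite[Section~V.3]{Bhatia}. The following deterministic estimate is the only place in the proof where the size of $k$ matters.

\begin{Lemma}[sum over scales]\label{lem:scales}
For every $d\times k$ matrix $B$, every symmetric $H\ge BB^T$ and every unit vector $\bu$,
\[
\int_0^{3K}\|A_xB\|_\HS\,dx\lesssim\sqrt{m\Lambda}.
\]
\end{Lemma}
\begin{Proof}
Let $\nu:=\mu_{H,\bu}$, and define a second measure by $\omega(S):=\|\Pi_{S\cap[0,3K+2]}B\|_\HS^2$. Since $BB^T\le H$ and $B$ has rank at most $k$,
\begin{equation}\label{eq:omega}
\|\Pi_SB\|^2\lesssim\min(1,\omega(S))\quad\text{for }S\subset(-\infty,3K+2],\qquad\omega(\R)\lesssim k,
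\end{equation}
where the first norm is the operator norm.

{\it Splitting by distance.} Write $A_x=A_x^{\rm near}+\sum_{j=1}^LA_x^j+A_x^{\rm far}$, according to whether $|\lambda_i-\lambda_{i'}|$ lies in $[0,\epsilon]$, in $(2^{-j},2^{1-j}]$, or in $(1,\infty)$. For the last part,
\[
\|A_x^{\rm far}B\|_\HS^2\le\tr(A_x^{\rm far}HA_x^{\rm far})=\iint_{|t-t'|>1}f_x[t,t']^2\,t\;d\nu(t)\,d\nu(t')\lesssim1,
\]
because $t\le3K+1+|t-t'|$ wherever the integrand is non-zero.

The matrix $A_x^j$ involves only eigenvalues in $N_j(x):=[x-2\cdot2^{-j},x+3\cdot2^{-j}]$, and $A_x^{\rm near}$ only those in $N_L(x)$. By \eqref{eq:dd} and \eqref{eq:omega}, $\|A_x^{\rm near}B\|_\HS\lesssim\nu(N_L(x))/\epsilon$, which has integral $O(1)$. In the same way,
\[
\|A_x^jB\|_\HS\lesssim2^j\,\Phi_j(N_j(x)),\qquad
\Phi_j(S)^2:=\min(1,\omega(S))\;\nu^{\otimes2}\{(t,t')\in S^2:|t-t'|>2^{-j}\}.
\]

{\it Passing to a grid.} For $j\ge-3$, let $\cD_j$ be the partition of $\R$ into half-open cells with endpoints in $t_0+2^{-j}{\mathbb Z}$, where $t_0$ is uniform on $[0,8)$. With probability $11/16$, the interval $N_j(x)$ lies in the cell of $\cD_{j-4}$ that contains $x$. As $\Phi_j$ is increasing under inclusion,
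\[
\sum_{j=1}^L\int_0^{3K}\|A_x^jB\|_\HS\,dx\lesssim\Exp_{t_0}\sum_{j=1}^L\sum_{Q\in\cD_{j-4}}\Phi_j(Q).
\]
We bound the double sum for each fixed $t_0$. Cells with $\nu(Q)=0$ contribute nothing. Any other cell $Q\in\cD_{j-4}$ has $16$ children in $\cD_j$, on which $\nu$ induces a conditional distribution. Let $p_Q$ be its largest weight, and put $\theta_Q:=\min(\frac12,1-p_Q)$. Two points at distance more than $2^{-j}$ lie in different children, and $1-p_Q^2\le2\theta_Q$. Therefore
\[
\Phi_j(Q)\le\nu(Q)\sqrt{2\theta_Q\min(1,\omega(Q))}.
\]
In particular, the double sum is at most $L$. This settles the case $k\Lambda\ge d$, in which $m=\Lambda$. From now on, $h=\log(k\Lambda)$.

{\it An entropy bound.} Call $Q$ heavy if $\omega(Q)\ge L^{-2}$. The other cells contribute at most $1/L$ per level, hence at most $1$ in total. By \eqref{eq:omega}, there are $O(kL^3)$ heavy cells on all levels together.

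Consider the levels in one residue class modulo $4$. Start with the partition of $\R$ formed by the heavy cells of the coarsest level and the complement of their union. Going from coarse to fine, replace each heavy cell by its $16$ children. The parent of a heavy cell is heavy, so every heavy cell of the class is split at some point.

Splitting $Q$ raises the Shannon entropy of the partition under $\nu$ by $\nu(Q)$ times the entropy of the conditional distribution on the children. The latter is at least $\theta_Q\log(1/\theta_Q)$: it is at least the binary entropy of $\theta_Q$ if $p_Q\ge\frac12$, and at least $\log2$ otherwise. The final partition has $O(kL^3)$ elements, so its entropy is $O(h)$. Adding the four classes gives
\begin{equation}\label{eq:entropy}
\sum_{Q\text{ heavy}}\nu(Q)\,\theta_Q\log(1/\theta_Q)\lesssim h .
\end{equation}

Put $\theta:=m/\Lambda\le1$. The function $\sqrt t\,\log(e^2/t)$ increases on $(0,1]$, and $\log(e^2/t)\lesssim\log(1/t)$ for $t\le\frac12$. Distinguishing $\theta_Q\le\theta$ from $\theta_Q>\theta$, we obtain
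\[
\sqrt{\theta_Q}\lesssim\sqrt\theta+\frac{\theta_Q\log(1/\theta_Q)}{\sqrt\theta\,\log(e/\theta)} .
\]
Since $m\le h$, we have $\log(e/\theta)\ge\log(e\Lambda/h)=h/m$. Thus \eqref{eq:entropy} gives
\[
\sum_{Q\text{ heavy}}\nu(Q)\sqrt{\theta_Q}\lesssim L\sqrt\theta+m/\sqrt\theta\lesssim\sqrt{m\Lambda},
\]
as required.
\end{Proof}

\begin{Lemma}[the fluctuation]\label{lem:fluct}
$\Exp\|\sigma-\Exp\sigma\|_*\lesssim s\,\rho(d,k)$.
\end{Lemma}
\begin{Proof}
Let $\varphi_x:=\int f_x\,d\sigma=\langle B\bc,f_x(H)B\bc\rangle$. For every $t$ we have $\int|f_x(t)-1_{\{t\le x\}}|\,dx\le\epsilon$. By \eqref{eq:poincare}, therefore,
\[
\Exp\|\sigma-\Exp\sigma\|_*\le2\epsilon s+\kappa\,\Exp\int_0^{3K}\|\nabla\varphi_x\|\,dx .
\]
Write $B\bc=\|B\bc\|\,\bu$ with a unit vector $\bu$. The gradient of $\varphi_x$ with respect to $\xi_l$ is
\[
2\sqrt{\eta_l/d}\;\bigl(c_l\,f_x(H)B\bc+\|B\bc\|^2A_x\bb_l\bigr).
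\]
Consequently $\|\nabla\varphi_x\|\lesssim d^{-1/2}\bigl(\sqrt s\,\|B\bc\|+\|B\bc\|^2\|A_xB\|_\HS\bigr)$. Apply Lemma~\ref{lem:scales} to each realization and use $\Exp\|B\bc\|^2=s$.
\end{Proof}

We can now prove Theorem~\ref{thm:upper} by bounding the three terms in Lemma~\ref{lem:reduce}. We may assume $r^2+s>0$, since otherwise $\hat\ba=0$. By Lemmas~\ref{lem:mean} and~\ref{lem:fluct}, the second term has expectation $O(s\rho(d,k))$. For the other two, condition on a matrix $B$ for which the spectrum of $H$ lies in $[1/K,K]$. Lemma~\ref{lem:quad} and $\Exp\,\ba\ba^T=r^2I/d$ give, for each $x$,
\[
\Exp_\ba\bigl|\langle\ba,\Pi_{[0,x]}\ba\rangle-r^2\mu([0,x])\bigr|\lesssim\frac{r^2}{\sqrt d},\qquad
\Exp_\ba\bigl|2\langle\ba,\Pi_{[0,x]}\bv\rangle\bigr|\le\frac{2rK\|B\bc\|}{\sqrt d}.
\]
These are the distribution functions of the first and the third term. As $\Exp\|B\bc\|\le\sqrt s$, we conclude that $\Exp[{\cal E}1_\cG]\lesssim(r^2+s)\rho(d,k)$. \hfill$\Box$

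\subsection{Proof of Theorem~\ref{thm:lower}}

We construct spherical models with $r=0$ and $1\le s\le4/3$ such that
\begin{equation}\label{eq:goal}
\Exp\bigl[\|\sigma-\sigma_0\|_*1_\cG\bigr]\gtrsim\rho(d,k)
\end{equation}
for every non-random positive measure $\sigma_0$ of mass $s$ on $[0,\infty)$. Confounders that are not needed receive $\eta_l=c_l=0$.

To see that this suffices, note that $\hat\mu$ and $\nu_{\beta,q}$ are then the normalizations of $M(\sigma)$ and $M(\sigma^\circ)$. Multiplying by $\lambda^2$ and using \eqref{eq:norm}, we get
\[
\|\sigma-\sigma^\circ\|_*\lesssim W_1(\hat\mu,\nu_{\beta,q})+|\sigma(\R)-s|\qquad\text{on }\cG.
\]
Here $\sigma(\R)-s=\sum_{l\ne l'}c_lc_{l'}\langle\bb_l,\bb_{l'}\rangle$ has second moment at most $2s^2/d$. Take $\sigma_0=\Exp\sigma$ and use Lemma~\ref{lem:mean}. The resulting errors $O(d^{-1/2})$ are negligible compared with $\rho(d,k)$, which proves the first claim.

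For the second claim, a non-random probability measure $\nu_0$ may be projected onto $[1/K,K]$ without increasing its distance to $\hat\mu$. The same argument then applies with $\sigma_0$ proportional to $\lambda^2\nu_0$.

We will use twice that $\Exp|U-t|\ge\frac12\Exp|U-\Exp U|$ for every integrable random variable $U$ and every constant $t$.

\vspace{0.2cm}\noindent
{\bf Case $m\le60$: one confounder.} We place small groups of noise eigenvalues at geometrically decreasing distances from the eigenvalue that the confounder creates. Let $c_1=\eta_1=1$ and $N:=\lfloor\Lambda/20\rfloor$, and let $\theta>0$ be a sufficiently small absolute constant. For $j=1,\dots,N$ put
\[
u_j:=\theta\,4^{-j},\qquad n_j:=\lceil\theta\,d\,u_j^2/N\rceil,
\]
and put $n_0:=d-\sum_{j\ge1}n_j$ and $\bar p_j:=n_j/d$ for $j\ge0$. For large $d$ we have $\theta u_j^2/N\le\bar p_j\le2\theta u_j^2/N$ for $j\ge1$. Define $u_0$ by $\sum_{j=0}^N\bar p_j/u_j=-1$, so that $u_0=-1+O(\theta)$. Let $\se$ have the eigenvalue $2+u_j$ with multiplicity $n_j$ for $j=0,\dots,N$. Then $\cG$ always holds.

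Let $p_j$ be the squared length of the component of $\bb_1$ in the $j$th eigenspace. It has mean $\bar p_j$ and variance at most $2\bar p_j/d$. Hence $\Delta:=\sum_j|p_j-\bar p_j|$ satisfies $\Exp\Delta^2\le2(N+1)/d$. Put
\[
P(u):=1-\sum_{j=0}^N\frac{p_j}{u-u_j},\qquad
\bar P(u):=\Exp P(u)=u\sum_{j=0}^N\frac{\bar p_j}{u_j(u_j-u)},
\]
where the last equality uses the definition of $u_0$. By \eqref{eq:AK}, $1+F_\sigma(2+u)=1/P(u)$.

Fix $j\ge1$ and consider the annulus $u_j/4\le|u-u_j|\le u_j/2$ in $\C$. On it, $|u-u_i|\ge u_i/4$ for all $i\ge1$. In the last sum, the term with index $0$ is therefore $1+O(\theta)$, and the others add up to at most $8\theta$ in absolute value. Thus
\begin{equation}\label{eq:annulus}
\bar P(u)=u\,(1+O(\theta)),\qquad|P(u)-\bar P(u)|\le4\Delta/u_N .
\end{equation}
Let $\varphi_j$ be the $1$-Lipschitz trapezoidal function that equals $u_j/4$ within distance $u_j/4$ of $2+u_j$ and vanishes beyond distance $u_j/2$.

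If $\Delta\le u_N^2/64$, then $|P-\bar P|\le|u|/8$ on the annulus. So $P$ has no zero there, and $\sigma$ has no mass on the sloping parts of $\varphi_j$. We integrate over the circle $|u-u_j|=u_j/4$ and expand $1/P$ around $1/\bar P$:
\begin{equation}\label{eq:linear}
\frac4{u_j}\int\varphi_j\,d\sigma=\frac1{2\pi{\rm i}}\oint\frac{du}{P(u)}
=w+\sum_{i=0}^Nw_i(p_i-\bar p_i)+O(\Delta^2u_N^{-4}).
\end{equation}
The coefficients are real and non-random:
\[
w:=\frac1{2\pi{\rm i}}\oint\frac{du}{\bar P(u)}=O(1),\qquad
w_i:=\frac1{2\pi{\rm i}}\oint\frac{du}{(u-u_i)\bar P(u)^2}=O(u_N^{-2}).
\]
If $\Delta>u_N^2/64$, the first and the last expression in \eqref{eq:linear} still agree, because each of their terms is then $O(\Delta^2u_N^{-4})$. The remainder has expectation $O(N\,256^N/d)=O(d^{-0.7})$.

By \eqref{eq:annulus}, $w_j=u_j^{-2}(1+O(\theta))$ and $w_0=O(u_j^{-1})=O(\theta u_j^{-2})$. Hence $|w_j-w_0|\ge u_j^{-2}/2$. Write $p_i=\chi_i/\sum_{i'}\chi_{i'}$ with independent chi-square variables $\chi_i$ having $n_i$ degrees of freedom. The denominator is independent of $(p_i)_i$ and has mean $d$. For every constant $t$, conditioning on a single $\chi_i$ gives
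\[
\Exp\Bigl|\sum_iw_ip_i-t\Bigr|=\frac1d\,\Exp\Bigl|\sum_i(w_i-t)\chi_i\Bigr|
\ge\max_{i\in\{0,j\}}\frac{|w_i-t|}{2d}\,\Exp|\chi_i-n_i|
\gtrsim\frac{\sqrt{n_j}}{d\,u_j^2}\gtrsim\frac1{u_j\sqrt{Nd}}.
\]
The functions $\varphi_j$ have disjoint supports, so integration by parts yields
\[
\Exp\|\sigma-\sigma_0\|_*\ge\sum_{j=1}^N\Exp\Bigl|\int\varphi_j\,d(\sigma-\sigma_0)\Bigr|\gtrsim\sqrt{N/d}-O(d^{-0.7}).
\]
Since $m\le60$, this is \eqref{eq:goal}.

\vspace{0.2cm}\noindent
{\bf Case $m>60$: many confounders.} Now we take $\se=I$ and choose the $\eta_l$ in a Cantor set. Put $p:=\lfloor m/60\rfloor$, $n:=\lceil2\Lambda/m\rceil$ and $N:=np$. Then
\[
2\le n\le3\Lambda/m,\qquad N\le\Lambda/20,\qquad p\sqrt n\gtrsim\sqrt{m\Lambda}.
\]
We use $n^p$ confounders, so we must check that $n^p\le k$. For large $d$, $h\le2\log\Lambda$ would imply $m\le3$. Hence $h>2\log\Lambda$ and $\log k\ge h-\log\Lambda\ge h/2$. With $t:=e\Lambda/h$ we have $n\le\frac3e\,t\log t\le t^2$. Thus $p\log n\le\frac m{30}\log t=h/30\le\log k$.

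Index the confounders by $l=(l_1,\dots,l_p)\in\{1,\dots,n\}^p$, and set
\[
c_l:=n^{-p/2},\qquad\eta_l:=1+\sum_{i=1}^p4^{-(i-1)n-l_i}.
\]
All $\eta_l$ lie in the Cantor set ${\cal C}\subset[1,4/3]$ of numbers $1+\sum_{e\ge1}\varepsilon_e4^{-e}$ with $\varepsilon_e\in\{0,1\}$. Write $S:=B^TB=D+V$ with $D:={\rm diag}(\eta_l)$. Then $V$ has zero diagonal and $\Exp\|V\|^2\le\Exp\|V\|_\HS^2\le2n^{2p}/d$. Since $H=I+BB^T$,
\[
\sigma([0,1+x])=\langle\bc,S\,1_{[0,x]}(S)\,\bc\rangle .
\]

Let $\gamma_0:=4^{-N}/6$, and let $\Omega$ be the event $\|V\|\le\gamma_0/2$, which implies $\cG$. Take $x\in[1,4/3]$ at distance at least $\gamma_0$ from ${\cal C}$. On $\Omega$, the last expression equals $\frac1{2\pi{\rm i}}\oint_{|z|=x}z\,\bc^T(z-S)^{-1}\bc\,dz$. Expanding the resolvent to first order in $V$ gives
\begin{equation}\label{eq:chaos}
\bigl|(\sigma-\sigma_0)([0,1+x])\bigr|\,1_\Omega\ge|U_x-t_x|-C\|V\|^2\gamma_0^{-3},\qquad
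U_x:=n^{-p}\sum_{l\ne l'}w_{ll'}\langle\bb_l,\bb_{l'}\rangle .
\end{equation}
Here $t_x=O(1)$ is non-random, and $w_{ll'}$ is the divided difference of $t\mapsto t\,1_{\{t<x\}}$ at $\eta_l,\eta_{l'}$. The contour integral also shows $|U_x|\lesssim\|V\|\gamma_0^{-2}$. For large $C$, the right side of the inequality is therefore negative outside $\Omega$, so \eqref{eq:chaos} holds everywhere. As $n^p\le2^N$, its remainder has expectation $O(256^N/d)=O(d^{-0.7})$.

Multiplying the $\bb_l$ by independent random signs preserves their law and turns $U_x$ into a polynomial of degree two in the signs. For such polynomials, the $L^1$ norm is at least an absolute constant times the $L^2$ norm \cite[Chapter~9]{ODonnell}. With Jensen's inequality and $\Exp|\langle\bb_l,\bb_{l'}\rangle|\gtrsim d^{-1/2}$, we get
\begin{equation}\label{eq:khin}
\Exp|U_x-t_x|\ge\tfrac12\Exp|U_x|
\gtrsim n^{-p}\,\Exp\Bigl(\sum_{l\ne l'}w_{ll'}^2\langle\bb_l,\bb_{l'}\rangle^2\Bigr)^{1/2}
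\gtrsim\frac{n^{-p}}{\sqrt d}\Bigl(\sum_{l\ne l'}w_{ll'}^2\Bigr)^{1/2}.
\end{equation}

Fix $i\le p$, a prefix $(l_1,\dots,l_{i-1})$, and $j\in\{1,\dots,n-1\}$. Put
\[
x_0:=1+\sum_{i'<i}4^{-(i'-1)n-l_{i'}},\qquad\gamma:=4^{-(i-1)n-j}.
\]
Then $(x_0+\gamma/3,x_0+\gamma)$ is a gap of ${\cal C}$, and different choices give different gaps. Every $x\in[x_0+\gamma/2,x_0+3\gamma/4]$ has distance at least $\gamma_0$ from ${\cal C}$.

Among the indices with the given prefix, the $n^{p-i}$ indices with $l_i=j$ satisfy $\eta_l-x_0\in[\gamma,4\gamma/3]$. The $(n-j)n^{p-i}$ indices with $l_i>j$ satisfy $\eta_l-x_0\in[0,\gamma/3]$. Every pair with one index from each group has $|w_{ll'}|\ge3/(4\gamma)$. So \eqref{eq:khin} is $\gtrsim\gamma^{-1}n^{-i}\sqrt{(n-j)/d}$ on an interval of length $\gamma/4$. Integrating \eqref{eq:chaos} over all these intervals yields
\[
\Exp\bigl[\|\sigma-\sigma_0\|_*1_\cG\bigr]\gtrsim\sum_{i=1}^pn^{i-1}\sum_{j=1}^{n-1}n^{-i}\sqrt{\frac{n-j}d}-O(d^{-0.7})\gtrsim\frac{p\sqrt n}{\sqrt d}\gtrsim\rho(d,k).
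\]
This proves \eqref{eq:goal} in the second case. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:post}}

On $\cG$ we have $\eta\le K$. The signed measure in the second hypothesis has mass zero and support in $[0,K]$, so its Cauchy transform is bounded by $\alpha\eta/y^2$. With $\nu:=\mu_{\se,\bb_1}$, \eqref{eq:interlace} gives
\[
|F_\nu-F_{\eta\mu}|\le\eta\Bigl(\frac\alpha{y^2}+\frac\pi{dy}\Bigr).
\]
By \eqref{eq:AK}, $F_{\sigma-\sigma^\circ}=c_1^2(F_\nu-F_{\eta\mu})\psi_\nu\psi_{\eta\mu}$. Lemma~\ref{lem:psi} thus yields $I(y)\lesssim s(\alpha y^{-3}+d^{-1}y^{-2})$ for $\zeta=\sigma-\sigma^\circ$. Lemma~\ref{lem:smooth} with $\epsilon:=\max(\alpha^{1/3},d^{-1/2})$ gives $\|\sigma-\sigma^\circ\|_*\lesssim s\epsilon$. Since $\|\bv\|^2\lesssim s$, the bound follows from Lemma~\ref{lem:reduce}, which is deterministic, with $r=\|\ba\|$.

For sharpness, take $K=4$, $\ba=0$, $c_1=\eta=1$, a small rational $t>0$, and a suitable $d\ge t^{-3}$. Choose $\se$ and $\bb_1$ with
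\[
\mu_{\se,\tau}=(1-t^2)\delta_1+\tfrac12t^2(\delta_{2-t}+\delta_{2+t}),\qquad
\nu=(1-t^2)\delta_1+t^2\delta_{2+t}.
\]
The hypotheses hold with $\alpha=t^3$. At $z=2+it$, direct computation and \eqref{eq:interlace} give
\[
1-F_\nu=\tfrac12(1+3i)\,t+O(t^2),\qquad1-F_\mu=\tfrac32\,i\,t+O(t^2).
\]
Hence $|F_\sigma(z)-F_{\sigma^\circ}(z)|\gtrsim1/t$. The function $\lambda\mapsto1/(z-\lambda)$ is $t^{-2}$-Lipschitz, so $W_1(\sigma,\sigma^\circ)\gtrsim t$. By \eqref{eq:norm}, $W_1(\hat\mu,\nu_{\beta,\delta_\eta})\gtrsim t=\alpha^{1/3}$, whereas $d^{-1/2}\le t^{3/2}$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:cons}}

By minimality and Theorem~\ref{thm:upper}, $W_1(\nu_{\hat\beta,\hat q},\nu_{\beta,q})\le2W_1(\hat\mu,\nu_{\beta,q})\to0$ in probability. The probability measure $\mu_{T_\eta,\bg}$ has Cauchy transform $F_\mu/(1-\eta F_\mu)$. This formula extends the family to all probability measures $\mu$ on $[1/K,K]$, and it shows that $\nu_{\beta,q}$ is a weakly continuous function of $(\mu,\beta,q)$ on a compact space. It therefore suffices to show that, for $\mu=\mu^\infty$, the equality $\nu_{\beta,q}=\nu_{\beta',q'}$ forces $\beta=\beta'$.

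Suppose that $\beta\ne\beta'$. Solve the equality for $\mu$, multiply by $\lambda^2$, and take Cauchy transforms. With $\bar\lambda:=\int\lambda\,d\mu>0$, we obtain
\[
z^2F_\mu(z)-z-\bar\lambda=\int\frac{F_\mu(z)}{1-\eta F_\mu(z)}\,d\tilde q(\eta)
\]
for some finite signed measure $\tilde q$. The right side depends on $z$ only through $F_\mu(z)$. So if $F_\mu(z_1)=F_\mu(z_2)$ and $z_1\ne z_2$, then $(z_1+z_2)F_\mu(z_1)=1$. In other words, $z_2=w(z_1)$ for $w(z):=1/F_\mu(z)-z$.

Such a pair exists by assumption. By the open mapping theorem, every $z$ near $z_1$ has a partner near $z_2$, and so $F_\mu\circ w=F_\mu$ on an open set. Since $F_\mu$ is not injective, $\mu$ is not a point mass. Cauchy--Schwarz then gives $|F_\mu|^2<|\im F_\mu|/y$, which means that $w$ maps $\C^+$ into itself. The identity $F_\mu\circ w=F_\mu$ therefore holds on all of $\C^+$. As $y\to\infty$, we have $w(iy)\to-\bar\lambda$ and $F_\mu(iy)\to0$. But $F_\mu$ is continuous and non-zero at $-\bar\lambda$, a contradiction. \hfill$\Box$

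\section{Discussion}

The spectral signature found in \cite{JS17} for one hidden cause also describes any number of independent hidden causes. Their signatures add up, and they interact essentially only through the spectrum of $\sx$, which is observed. Allowing arbitrarily many confounders costs a factor $\sqrt{\log d}$ in accuracy, and \eqref{eq:rate} gives the cost for each intermediate number.

Theorem~\ref{thm:lower} is a worst-case statement about approximating the whole measure $\hat\mu$. Particular spectra may allow smaller errors, and the theorem is not a lower bound for estimating $\beta$. Corollary~\ref{cor:cons} gives no rate. Two further questions remain outside this paper: the best dependence on the condition number of $\sx$, and the additional error caused by estimating the covariances from a sample.

\end{document}
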